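# Learning Multiplicity Automata by Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beimel, Bergadano, Bshouty, Kushilevitz, and Varricchio proved that a function whose Hankel matrix has rank $r$ is exactly learnable with $r$ equivalence queries and $O((|\Sigma|+\log m)r^2)$ membership queries, in time $O(|\Sigma|\,r\,\mathrm M(r)+mr^3)$. Here $\Sigma$ is the alphabet, $m$ bounds the length of the counterexamples, and $\mathrm M(r)$ is the cost of multiplying $r\times r$ matrices. We give a simpler proof, made of two independent observations about an error matrix that initially equals the Hankel matrix:

- A counterexample reveals a nonzero entry of the error matrix.
- Pivoting on a nonzero entry lowers the rank of the error matrix.

The proof needs no observation table, no independence invariant, and no matrix inversion. It works over every field and gives time $O((|\Sigma|+m)r^3)$ with schoolbook arithmetic.

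*Key Words and Phrases:* Exact learning, Gaussian elimination, Hankel matrices, multiplicity automata

## 1. Introduction

In the *exact learning* model of Angluin [1988], a learner must identify an unknown function by asking for its values and by submitting guesses, which are either accepted or refuted. Multiplicity automata have a special place in this model. Beimel et al. [2000] showed that one algorithm for them also learns disjoint DNF formulas, polynomials over finite fields, and several kinds of decision trees and unions of boxes. These applications rest on their Theorem 3.3, quoted in the abstract, which we prove again here.

1.1. AUTOMATA. Angluin [1987] learned deterministic automata by means of an observation table, and Rivest and Schapire [1993] showed how to process a counterexample by binary search. The first algorithms for multiplicity automata are due to Bergadano and Varricchio [1996] and Ohnishi et al. [1994], and Beimel et al. [2000] improved their complexity. Bisht et al. [2006] report a matrix-theoretic simplification and a further improvement in arithmetic complexity. (We know that paper from its abstract, and we claim no priority for our time bound.) The shortest proofs known to us are those of Worrell [n.d.] and Kaznatcheev and Panangaden [2021, Section 4]. The latter is the closest to ours.

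These two proofs follow the plan of Beimel et al. The learner keeps a square submatrix of the Hankel matrix, with the invariant that it is nonsingular. The invariant makes it possible to solve the linear systems that define a hypothesis. A counterexample then supplies a new row and column, and the way the hypothesis was defined is used to restore the invariant. For their time bound, Beimel et al. also invoke the reduction of matrix inversion to matrix multiplication.

1.2. OUR RESULTS. We obtain all three bounds of Beimel et al. from first principles (Theorem 3.3), with $r^2$ in place of $\mathrm M(r)$. Their refinement for strings of a fixed length follows as well (Corollary 3.4).

1.2.1. *What Is Simpler.* We follow the part of the Hankel matrix that the learner has not yet explained. Both claims in the proof hold for *arbitrary* coefficients in the hypothesis, and neither claim uses the other. Hence we never show that a table is nonsingular, that a linear system is solvable, or that a hypothesis agrees with earlier answers. Termination needs only the fact that a space of dimension $r$ can shrink at most $r$ times. The formula that proves termination is also the formula that computes the hypothesis, so the time bound needs no separate linear-algebra routine. The pivot rows and columns do form a nonsingular table, but we make no use of this.

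1.2.2. *Techniques.* The ingredients are classical, and our contribution is the way they are combined. The pivot is a step of Gaussian elimination, a special case of the rank reduction of Wedderburn [1934] (see Chu et al. [1995]). Evaluating only the needed entries of the remainder is the idea behind cross approximation [Bebendorf 2000]. The shape of the hypothesis goes back to Carlyle and Paz [1971] and Fliess [1974]. The binary search is that of Rivest and Schapire, applied to a suffix analogue of Condition (a) of Beimel et al. It yields a row and a column of the same form as in Kaznatcheev and Panangaden.

1.3. ORGANIZATION. Section 2 fixes the definitions. Section 3 contains the algorithm and its complete analysis.

## 2. Background

2.1. MULTIPLICITY AUTOMATA. Fix a field $\mathcal K$ and a finite nonempty alphabet $\Sigma$, and write $\epsilon$ for the empty string. The *Hankel matrix* of $f:\Sigma^*\to\mathcal K$ is given by $F(w,v)=f(wv)$ for $w,v\in\Sigma^*$. Its rows are functions on $\Sigma^*$. Their span is its *row space*, and the dimension of this space is its *rank*.

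A *multiplicity automaton* with $\ell$ states is given by a column vector $\gamma\in\mathcal K^\ell$ and an $\ell\times\ell$ matrix $\mu_\sigma$ for each letter $\sigma$. Put $\mu(\sigma_1\cdots\sigma_k)=\mu_{\sigma_1}\cdots\mu_{\sigma_k}$, the empty product being the identity. The value of the automaton on $w$ is the first coordinate of $\mu(w)\gamma$.

For $f\not\equiv0$, the least number of states needed to compute $f$ is $\operatorname{rank}(F)$ [Carlyle and Paz 1971; Fliess 1974]. This explains why rank is the right measure of size, but our proof does not use it.

2.2. THE LEARNING MODEL. A *membership query* on a string $w$ returns $f(w)$. An *equivalence query* on a hypothesis $h$ returns YES if $h\equiv f$, and otherwise a *counterexample* $z$ with $h(z)\ne f(z)$. The learner halts as soon as it receives YES. As in the analysis of Beimel et al., a field operation costs one time unit, and we do not charge for spelling out the strings in membership queries.

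## 3. The Algorithm

Let $f$ be the target. The learner holds a list of strings $x_1,\dots,x_\ell$, one for each state. For any string $v$, the column vector

$$c(v)=\bigl(f(x_1v),\dots,f(x_\ell v)\bigr)^{T}$$

can be obtained with $\ell$ membership queries. With every string $w$ we associate a row vector $\lambda(w)\in\mathcal K^\ell$. It is the learner's guess of how to write row $w$ of $F$ as a combination of the rows $x_1,\dots,x_\ell$. The *error matrix* of these guesses is

$$E(w,v)=f(wv)-\lambda(w)\,c(v).$$

Initially $\ell=0$, all these vectors are empty, and $E=F$.

There is only one way to change the list and the guesses. If $E(x,y)\neq0$, then to *pivot on* $(x,y)$ is to append $x$ to the list and replace every $\lambda(w)$ by

$$\lambda'(w)=\bigl(\lambda(w)-t(w)\lambda(x),\ \ t(w)\bigr)\in\mathcal K^{\ell+1},\qquad\text{where } t(w)=\frac{E(w,y)}{E(x,y)}.\tag{1}$$

This defines $\lambda(w)$ for all $w$, but the learner computes it only when it is needed. The algorithm has three steps.

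**(1)** If $f(\epsilon)\ne0$, pivot on $(\epsilon,\epsilon)$. Otherwise, ask an equivalence query on the zero function. Given a counterexample $z$, pivot on $(\epsilon,z)$ and then on $(z,\epsilon)$. In both cases $x_1=\epsilon$.

**(2)** Let $h$ be the automaton in which $\gamma=c(\epsilon)$ and the $i$th row of $\mu_\sigma$ is $\lambda(x_i\sigma)$. Ask an equivalence query on $h$.

**(3)** Given a counterexample, find a nonzero entry $E(x_i\sigma,v)$ as in Claim 3.1. Pivot on $(x_i\sigma,v)$ and return to Step (2).

The next two claims assume nothing about the vectors $\lambda(w)$.

**CLAIM 3.1.** *Suppose that $x_1=\epsilon$, and let $z$ be a counterexample to the automaton $h$ of Step (2). Then a nonzero entry $E(x_i\sigma,v)$ can be found with $O(\ell(1+\log|z|))$ membership queries, in time $O(|z|\ell^2)$.*

PROOF. Call a string $v$ *good* if $\mu(v)\gamma=c(v)$, and *bad* otherwise. The empty string is good by the choice of $\gamma$. The string $z$ is bad, because the first coordinates of the two sides are $h(z)$ and $f(z)$.

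Starting from these two, keep a good suffix of $z$ and a longer bad one. Test the suffix halfway between them, and let it replace the one of its own kind. After at most $\lceil\log_2|z|\rceil$ tests we have a good suffix $v$ and a bad suffix $\sigma v$, with $\sigma\in\Sigma$. Then

$$c(\sigma v)-\mu_\sigma c(v)=c(\sigma v)-\mu(\sigma v)\gamma\neq0.$$

The $i$th coordinate of the left side is $f(x_i\sigma v)-\lambda(x_i\sigma)c(v)=E(x_i\sigma,v)$, so we take any $i$ for which it is nonzero.

The vectors $\mu(v)\gamma$ for all suffixes $v$ of $z$ are computed from right to left by $|z|$ matrix-vector products. We use $O(1+\log|z|)$ vectors $c(v)$, at $\ell$ queries each. □

**CLAIM 3.2.** *A pivot replaces the row space of $E$ by a proper subspace.*

PROOF. A pivot on $(x,y)$ appends the coordinate $f(xv)$ to $c(v)$. By Eq. (1), the new error matrix is

$$\begin{aligned}E'(w,v)&=f(wv)-\bigl(\lambda(w)-t(w)\lambda(x)\bigr)c(v)-t(w)f(xv)\\&=E(w,v)-t(w)E(x,v).\end{aligned}\tag{2}$$

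Thus the rows of $E'$ lie in the row space of $E$. By the choice of $t(w)$ they all vanish at $y$, whereas row $x$ of $E$ does not. □

It remains to count. Let $m\ge1$ bound the length of the counterexamples received. We leave aside $f\equiv0$, which Step (1) identifies with one query of each kind.

**THEOREM 3.3.** *Over any field $\mathcal K$, suppose that the Hankel matrix of $f:\Sigma^*\to\mathcal K$ has finite rank $r\ge1$. Then the algorithm outputs an automaton for $f$ with at most $r$ states. It asks at most $r$ equivalence queries and $O((|\Sigma|+\log m)r^2)$ membership queries, and it runs in time $O((|\Sigma|+m)r^3)$.*

PROOF. *Correctness and equivalence queries.* Every pivot is on a nonzero entry. This needs checking only for the second pivot of Step (1). There $f(\epsilon)=0$, so by Eq. (2) the entry is $f(z)-t(z)f(\epsilon)=f(z)\ne0$.

The row space of $E$ starts with dimension $r$, so Claim 3.2 allows at most $r$ pivots, and $\ell\le r$ throughout. Step (1) makes one more pivot than it receives counterexamples, and every later counterexample yields a pivot. Hence there are at most $r-1$ counterexamples, and one of the first $r$ equivalence queries is answered YES.

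*Membership queries and time.* Just before each pivot $(x,y)$, record $y$, $c(y)$, $\lambda(x)$, and $E(x,y)$. With this record, applying Eq. (1) to one vector $\lambda(w)$ takes one membership query and $O(r)$ time, because $E(w,y)=f(wy)-\lambda(w)c(y)$.

The learner needs $\lambda(w)$ for at most $|\Sigma|r+2$ strings: the strings $x_i\sigma$, and the strings $\epsilon$ and $z$ of Step (1). When one of them is first needed, start with the empty vector and apply the recorded pivots in order. From then on, apply each new pivot as it occurs. Each string meets each pivot at most once, for a total of $O(|\Sigma|r^2)$ queries and $O(|\Sigma|r^3)$ time. These bounds also cover making the records, obtaining $\gamma$, and writing down the hypotheses.

Finally, the fewer than $r$ uses of Claim 3.1 take $O((1+\log m)r^2)$ queries and $O(mr^3)$ time. □

The query bounds are those of Theorem 3.3 of Beimel et al. [2000]. Since $\mathrm M(r)\ge r^2$, the running time is within their bound $O(|\Sigma|\,r\,\mathrm M(r)+mr^3)$. This completes the proof of their theorem.

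3.1. STRINGS OF A FIXED LENGTH. The applications concern functions $f:\Sigma^n\to\mathcal K$ with $n\ge1$, for which Beimel et al. give sharper bounds. Following them, extend $f$ by zero to $\Sigma^*$, answer membership queries of other lengths without the oracle, and let equivalence queries compare functions on $\Sigma^n$ only. Let $F^d$ be the block of $F$ with rows $\Sigma^d$ and columns $\Sigma^{n-d}$, and let $r_{\max}=\max_d\operatorname{rank}(F^d)$. All other entries of $F$ are zero, so $r\le(n+1)r_{\max}$.

**COROLLARY 3.4.** *A nonzero function $f:\Sigma^n\to\mathcal K$ is learnable with at most $r$ equivalence queries and $O((|\Sigma|+\log n)\,r\,r_{\max})$ membership queries, in time $O(|\Sigma|\,r\,n\,r_{\max}^2)$.*

PROOF. Correctness and the number of equivalence queries are as before. Initially $E(w,v)=0$ unless $|w|+|v|=n$. While this holds, a pivot on $(x,y)$ has $t(w)=0$ unless $|w|=|x|$. By Eq. (2), the pivot therefore changes only the block with $d=|x|$, and the property persists. By the proof of Claim 3.2, the rank of that block drops. Hence at most $r_{\max}$ of the strings $x_i$ have any given length.

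By induction on Eq. (1), $\lambda(w)$ is supported on the indices $i$ with $|x_i|=|w|$, and pivots with $|x|\ne|w|$ merely append a zero to it. Both $c(v)$ and, by induction on $|v|$, $\mu(v)\gamma$ are supported on the indices with $|x_i|=n-|v|$. We store only these coordinates.

Each of the $O(|\Sigma|r)$ needed vectors $\lambda(w)$ now costs at most $r_{\max}$ queries and $O(r_{\max}^2)$ time in total. Each counterexample, with its pivot record, costs $O(r_{\max}(1+\log n))$ queries and $O(nr_{\max}^2)$ time. Each hypothesis takes at most $r_{\max}$ queries for $\gamma$, and is written down in time $O(|\Sigma|\,r\,r_{\max})=O(|\Sigma|\,n\,r_{\max}^2)$. Summing over at most $r$ rounds gives the bounds. □

## References

ANGLUIN, D. 1987. Learning regular sets from queries and counterexamples. *Inf. Comput. 75*, 87–106.

ANGLUIN, D. 1988. Queries and concept learning. *Mach. Learn. 2*, 319–342.

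BEBENDORF, M. 2000. Approximation of boundary element matrices. *Numer. Math. 86*, 565–589.

BEIMEL, A., BERGADANO, F., BSHOUTY, N. H., KUSHILEVITZ, E., AND VARRICCHIO, S. 2000. Learning functions represented as multiplicity automata. *J. ACM 47*, 506–530.

BERGADANO, F., AND VARRICCHIO, S. 1996. Learning behaviors of automata from multiplicity and equivalence queries. *SIAM J. Comput. 25*, 1268–1280.

BISHT, L., BSHOUTY, N. H., AND MAZZAWI, H. 2006. On optimal learning algorithms for multiplicity automata. In *Learning Theory (COLT 2006)*. Lecture Notes in Computer Science, vol. 4005. Springer.

CARLYLE, J. W., AND PAZ, A. 1971. Realizations by stochastic finite automata. *J. Comput. Syst. Sci. 5*, 26–40.

CHU, M. T., FUNDERLIC, R. E., AND GOLUB, G. H. 1995. A rank-one reduction formula and its applications to matrix factorizations. *SIAM Rev. 37*, 512–530.

FLIESS, M. 1974. Matrices de Hankel. *J. Math. Pures Appl. 53*, 197–222.

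KAZNATCHEEV, A., AND PANANGADEN, P. 2021. Weighted automata are compact and actively learnable. *Inf. Process. Lett. 171*. arXiv:2011.10498.

OHNISHI, H., SEKI, H., AND KASAMI, T. 1994. A polynomial time learning algorithm for recognizable series. *IEICE Trans. Inf. Syst. E77-D*, 1077–1085.

RIVEST, R. L., AND SCHAPIRE, R. E. 1993. Inference of finite automata using homing sequences. *Inf. Comput. 103*, 299–347.

WEDDERBURN, J. H. M. 1934. *Lectures on Matrices*. American Mathematical Society, New York.

WORRELL, J. n.d. Exactly learning weighted automata over a field. Notes, University of Oxford. https://www.cs.ox.ac.uk/people/James.Worrell/MA-learning.pdf.
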